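# Singular points of all states of the obstacle problem with a generic load

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study singular free boundary points of the controlled obstacle problem for the Laplacian, in any dimension $d\ge2$ and in the region where the total force is negative. Only the load is generic; the conclusions hold for all controls at once. If the controls range over an $m$-dimensional space of $C^2$ functions, every state has at most $m$ singular points, and this bound is sharp. For a generic load of class $C^k$, $2\le k<\infty$, every local solution with any smooth control and any boundary values has a singular set of Hausdorff dimension zero. For generic $C^\infty$ loads, the same holds with analytic controls. When the total force is negative near the contact set, it follows in the finite-dimensional case, and for $d\ge3$ in the other cases, that local minimizers are strongly stationary and that the almost-everywhere and quasi-everywhere stationarity systems agree.

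**Keywords:** obstacle problem, singular set, generic regularity, transversality, strong stationarity

**MSC:** 35R35, 49K20, 49J40

## 1 Introduction

This paper concerns the states of the control problem

$$
\begin{aligned}
\text{minimize}\quad & J(y,u)\\
\text{such that}\quad & y\in y_b+H_0^1(\Omega),\quad -\Delta y+\lambda=u+f,\\
& y\ge0,\quad \lambda\le0,\quad y=0\ \ \lambda\text{-a.e.},\\
& u\in U_{\rm ad}.
\end{aligned}\tag{1.1}
$$

The set $\Omega\subset\mathbb R^d$, $d\ge2$, is bounded and open, and $0\le y_b\in H^1(\Omega)$. The objective $J$ is Fréchet differentiable on $H^1(\Omega)\times L^2(\Omega)$, and $U_{\rm ad}\subset L^2(\Omega)$ is convex. We call $f$ the load and $f+u$ the total force.

For $y_b=0$, the stationarity systems of (1.1) are compared in [Harder, Wachsmuth, 2017]. By Theorem 5.7 of that paper, they coincide exactly when the biactive set has capacity zero. By its Section 5.7, a system may cease to be necessary if "quasi-everywhere" is replaced by "almost everywhere". For regular data and negative total force, both effects are confined to the set $\Sigma(y)$ of singular free boundary points. This leads to the question of how large $\Sigma(y)$ can be at an optimal state.

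For an individual solution, $\Sigma(y)$ can have dimension $d-1$. Its structure is analyzed in [Caffarelli, 1998; Figalli, Serra, 2019; Franceschini, Zatoń, 2025]. It was conjectured in [Schaeffer, 1974] that generic solutions have no singular points. This was proved for $d=2$ in [Monneau, 2003]. In [Figalli, Ros-Oton, Serra, 2020], almost every member of a strictly monotone family is shown to satisfy $\mathcal H^{d-4}(\Sigma)=0$, which settles $d\le4$. Dimensions five and six are treated in [Kim, 2026; arXiv:2612.20733].

These theorems discard exceptional solutions, and an optimization problem may select exactly those. We therefore fix a generic load and discard no solution. Counting singular points in $\{f+u<0\}$, we prove the following in every dimension $d\ge2$.

- If the controls lie in an $m$-dimensional space of $C^2$ functions, **every state has at most $m$ singular points** (Theorem 5.1). The bound is sharp.
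- For arbitrary boundary values and all sufficiently smooth controls, **every solution has a singular set of Hausdorff dimension zero** (Theorem 5.3).

Here "generic" means almost surely for Gaussian loads of any sufficiently high finite smoothness. Theorem 5.4 gives Baire versions, including $C^\infty$ loads with analytic controls. Theorem 5.5 draws the consequences for stationarity systems. We know of no earlier result that lowers the bound $d-1$ for all solutions simultaneously. The case $m=0$ is a form of Schaeffer's conjecture in which the load is perturbed. It does not contain the cited results, which keep the right-hand side fixed.

The proofs make precise that each singular point imposes one independent condition on the load. The difficulty is that the difference of two solutions satisfies an equation with an uncontrolled nonnegative potential, which may concentrate near a hyperplane. We overcome this with a weighted inequality at homogeneity two that uses only the sign of the potential.

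Several ingredients have antecedents. Weighted positivity goes back to Maz'ya and is studied for fractional Laplacians in [Eilertsen, 2000]. A special role of integer homogeneities in thin obstacle problems appears in [Franceschini, Savin, 2024]. Lemma 4.2 is a nonlinear form of the iterated Caccioppoli arguments in [Bebendorf, Hackbusch, 2003; Kleiner, 2010]. Our union bounds follow the pattern of Bulinskaya's lemma, see [Azaïs, Wschebor, 2009]. A generic bound by the number of parameters, for minimizing measures, is given in [Bernard, Contreras, 2008].

Section 2 collects preliminaries, and Section 3 contains the weighted inequality. In Section 4 we compare pairs of solutions. The main results are stated and proved in Section 5.

## 2 Notation and preliminaries

We write $x=(x',x_d)$ and $B_t=B_t(0)$. We fix a radial $\chi\in C_c^\infty(B_{3/4})$ with $0\le\chi\le1$ and $\chi=1$ on $B_{1/2}$.

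**Solutions and singular points.** Let $D$ be open and $g\in C^2(D)$. A *solution with right-hand side $g$* is a function $y\in H^1_{\rm loc}(D)$ with

$$y\ge0,\qquad \mu:=g-\Delta y\ge0,\qquad y=0\quad\mu\text{-a.e.}$$

In (1.1), $g=-(f+u)$ and $\mu=-\lambda$. The contact set is $\mathcal A=\{y=0\}$. We use three classical facts; see [Caffarelli, 1998; Weiss, 1999; Monneau, 2003] and, for variable right-hand sides, [Focardi, Gelli, Spadaro, 2015].

**(R1)** We have $y\in C^{1,1}_{\rm loc}(D)$ and $\mu=g\mathbb 1_{\mathcal A}$. Interior $C^{1,1}$ bounds depend only on local bounds for $y$ and for the $C^2$ norm of $g$.

**(R2)** A point $z\in D\cap\partial\{y>0\}$ with $g(z)>0$ is either regular or singular. Near a regular point the free boundary is a $C^1$ hypersurface, and $\mathcal A$ has density $1/2$ at that point. At a singular point,
$$y(z+x)=p(x)+o(|x|^2),$$
where $p\ge0$ is a quadratic form with $\Delta p=g(z)$.

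**(R3)** Let $\Sigma(y)\subset\{g>0\}$ denote the set of singular points. Suppose that $g_i\to g$ locally in $C^2$, that $y_i\to y$ locally uniformly, and that $\Sigma(y_i)\ni z_i\to z\in D$ with $g(z)>0$. Then $z\in\Sigma(y)$. This is the upper semicontinuity of the Weiss density.

A singular point has *type I* if $p(x)=\frac12g(z)(e\cdot x)^2$ for a unit vector $e$. Otherwise $p$ has rank at least two, and the point has *type II*.

**Random loads.** We regard loads as functions on a flat torus $\mathbb T$ containing $\overline\Omega$. For an integer $s\ge d+3$, let $\xi=\sum_j\xi_j\phi_j$, where $(\phi_j)$ is an orthonormal basis of $H^s(\mathbb T)$ and the $\xi_j$ are independent standard normal variables. Almost surely, $\xi\in C^k(\mathbb T)$ for $k<s-d$.

**Lemma 2.1.** Let $\mathbb R^n\ni a\mapsto\varphi_a\in H^s(\mathbb T)$ be linear and injective, with $\|\varphi_a\|_{H^s}\le|a|$. Let $\mathcal G\subset C^2(\mathbb T)$ be open. Suppose that, for every $\zeta\in C^2(\mathbb T)$, the slice $\{a\mid\zeta+\varphi_a\in\mathcal G\}$ is covered by $L$ sets of diameter at most $\delta$. Then $\mathbb P(\xi\in\mathcal G)\le L\delta^n$.

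*Proof.* The field $\xi$ is the sum of a standard Gaussian vector in the range of $\varphi$ and an independent remainder. The density of that vector is at most one, and a set of diameter $\delta$ has volume at most $\delta^n$. Now apply Fubini's theorem. ∎

For constant $g$, the next lemma is contained in [Figalli, Serra, 2019]. We give a direct proof that covers our setting.

**Lemma 2.2.** There is $\alpha=\alpha(d)\in(0,1/4]$ with the following property. If $0$ is a singular point with $p=\frac12g(0)x_d^2$, then
$$|y-p|+|x|\,|\nabla(y-p)|=O(|x|^{2+3\alpha}).$$
In particular, $|x_d|=o(|x'|^{1+\alpha})$ on $\mathcal A$ as $x\to0$.

*Proof.* Choose $R$ so small that $dz_d^2\le|z|^2/2$ on $\mathcal A\cap B_R$, and restrict $\mu$ to $B_R$. Put $v=\chi(\cdot/R)(y-p)$. Then $\sigma:=-\Delta v=\mu+O(|z|)$.

Let $G$ be the fundamental solution of $-\Delta$. Let $G_i(x,z)$ be the term of degree $i$ in the Taylor expansion of $x\mapsto G(x-z)$ at zero. On $\mathcal A\cap B_R$,

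$$\sum_{i<d}G_2(e_i,z)=c_d\,\frac{|z|^2-dz_d^2}{|z|^{d+2}}\ge\frac{c_d}{2}|z|^{-d},\qquad c_d>0.\tag{2.1}$$

The function $G_2(x,\cdot)$ is harmonic off the origin and homogeneous of degree $-d$. Since $v=o(|z|^2)$, integration by parts gives
$$\int(1-\chi(z/\delta))\,G_2(x,z)\,\sigma(z)\,dz\to0\qquad(\delta\to0).$$
By (2.1) and Fatou's lemma, $\int|z|^{-d}d\mu<\infty$. Hence $\int G_2(x,z)\sigma(z)\,dz=0$. Since also $v(0)=0$ and $\nabla v(0)=0$,

$$v(x)=\int G^*(x,z)\,\sigma(z)\,dz,\qquad G^*:=G(x-z)-G_0-G_1-G_2.\tag{2.2}$$

The kernel $G^*$ is jointly homogeneous of degree $2-d$. Its mean over the disc $\{|x|<1,\ x_d=0\}$ is continuous in $z\ne0$ and is $O(|z|^{-d-1})$ at infinity. Near zero, it is a negative multiple of the sum in (2.1), up to $O(|z|^{1-d})$.

We have $v\ge0$ on $\{x_d=0\}$. Averaging (2.2) over a disc whose radius is a large dimensional multiple of $t$ therefore yields
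$$\int_{|z|<t}|z|^{-d}d\mu\le C(d)\,t\int_{|z|\ge t}|z|^{-d-1}d\mu+C't^{1/2}.$$
For $I(t)=\int\min(1,t/|z|)\,|z|^{-d}d\mu$, this implies $I\le C_1tI'+C't^{1/2}$ with $C_1=C_1(d)\ge4$. Integrating the resulting lower bound for $(t^{-1/C_1}I)'$ gives $I(t)=O(t^{1/C_1})$.

The mean of $|G^*(\cdot,z)|$ over $B_t$ is at most $Ct^2|z|^{-d}\min(1,t/|z|)$. Thus the mean of $|v|$ over $B_t$ is $O(t^{2+1/C_1})$. Interpolation with the $C^{1,1}$ bound proves the claim with $3\alpha=1/((d+2)C_1)$. ∎

## 3 A weighted positivity estimate

For real $\gamma$, define

$$
\begin{aligned}
\|v\|_\gamma^2&=\int|x|^{-d-2\gamma}\big(|x|^2|\nabla v|^2+v^2\big)\,dx,\\
Q_\gamma(v)&=\int|x|^{-d-2\gamma}\big(|x|^2|\nabla v|^2-\gamma(d-2+2\gamma)v^2\big)\,dx.
\end{aligned}
$$

The integrals extend over the domain of $v$. If $v\in C^{1,1}_c(\mathbb R^d)$ and $|v|+|x||\nabla v|=O(|x|^{\gamma+\alpha})$ with $\gamma\le2$, then

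$$Q_\gamma(v)=-\int|x|^{2-d-2\gamma}\,v\,\Delta v\,dx.\tag{3.1}$$

We use the coordinates $x=e^t\theta$, $|\theta|=1$, and set $V=e^{-\gamma t}v$. On the whole space or a half-space, $\|v\|_\gamma$ is equivalent to $\|V\|_{H^1}$, and
$$Q_\gamma(v)=\iint|\partial_tV|^2+|\nabla_\theta V|^2-\gamma(\gamma+d-2)V^2\,d\theta\,dt.$$
After Fourier transformation in $t$, Laplace's equation becomes $\Delta_\theta\hat V+\kappa(\kappa+d-2)\hat V=0$ with $\kappa=\gamma+i\tau$.

### 3.1 Harmonic functions in a half-space

The form $Q_2$ is indefinite. It is nevertheless nonnegative on harmonic functions in a half-space, with no boundary condition imposed. Let $\mathbb S_+$ be the upper unit hemisphere.

**Lemma 3.1.** Let $\kappa=2+i\tau$ with $\tau\in\mathbb R$. If $\Theta\in H^1(\mathbb S_+;\mathbb C)$ solves $\Delta_\theta\Theta+\kappa(\kappa+d-2)\Theta=0$, then

$$\int_{\mathbb S_+}|\nabla\Theta|^2+(\tau^2-2d)|\Theta|^2\ \ge\ c(d)\min(1,\tau^2)\int_{\mathbb S_+}|\nabla\Theta|^2+(1+\tau^2)|\Theta|^2.\tag{3.2}$$

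*Proof.* Expand $\Theta$ in normalized spherical harmonics $Y_l(\theta'/|\theta'|)$ of degree $l$. For $d=2$, these are the even and odd parts, $l=0,1$. Both sides of (3.2) split accordingly.

For $l\ge3$, even reflection gives $\int|\nabla\Theta|^2\ge3(d+1)\int|\Theta|^2$, which implies (3.2). The case $\tau^2\ge2d+1$ is immediate. By conjugation, it remains to treat $l\le2$ and $0\le\tau\le\sqrt{2d+1}$.

Up to a factor, the solution regular at the pole is
$$\Theta=|\theta'|^l\,{}_2F_1\big(A,B;A+B+\tfrac12;|\theta'|^2\big)\,Y_l,\qquad A=\frac{l-\kappa}2,\quad B=\frac{l+\kappa+d-2}2.$$
It is smooth up to the equator and continuous in $\tau$. Its $H^1$ norm is therefore bounded, and we may assume $\tau>0$.

By the connection formula [Abramowitz, Stegun, 1964, 15.3.6], its value and outer normal derivative on the equator are $XY_l$ and $X'Y_l$, where
$$X=\frac{\sqrt\pi\,\Gamma(l+\frac{d-1}2)}{\Gamma(A+\frac12)\Gamma(B+\frac12)},\qquad X'=\frac{2\sqrt\pi\,\Gamma(l+\frac{d-1}2)}{\Gamma(A)\Gamma(B)}.$$
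By Green's formula, the left side of (3.2) equals $\operatorname{Re}(\overline XX')$. Exactly one of the four reciprocal gamma factors vanishes at $\tau=0$, and its zero is simple. None vanishes for $\tau>0$. Hence $|XX'|\ge c\tau$.

Put $R(z)=\Gamma(z+\frac12)/\Gamma(z)$. The reflection formula gives
$$X'/X=2\tan(\pi A)\,R(\tfrac12-A)\,R(B).$$
Here $\tan(\pi A)$ equals $-i\tanh(\pi\tau/2)$ for even $l$ and $-i\coth(\pi\tau/2)$ for $l=1$. Its argument is $-\pi/2$.

Both $\frac12-A$ and $B$ have real part at least $\frac12$ and imaginary part $\tau/2$. For such $z$, Euler's product gives
$$\arg R(z)=\sum_{j\ge0}\big(\arg(z+j)-\arg(z+j+\tfrac12)\big)\in\big[\arg z-\arg(z+\tfrac12),\ \arg z\big].$$
Consequently $\arg(X'/X)=-\pi/2+\phi$ with $c\tau\le\phi\le\pi-c$. It follows that $\operatorname{Re}(\overline XX')=|XX'|\sin\phi\ge c\tau^2$. ∎

**Lemma 3.2.** There is $\beta=\beta(d)\in(0,\alpha/4]$ with the following property. Suppose that $\Delta v=F_0+\operatorname{div}F_1$ in $\{x_d>0\}$, that $v,F_0,F_1$ vanish for $|x|\ge1$, and that $\|v\|_2<\infty$. Then
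$$Q_2(v)\ge c\|v\|_{2-\beta}^2-C\Lambda^2,\qquad \Lambda^2:=\int|x|^{-d-2\beta}\big(F_0^2+|x|^{-2}|F_1|^2\big)\,dx,$$
where $c,C>0$ depend only on $d$.

*Proof.* Consider $-\Delta_\theta$ on $\mathbb S_+$ with the Robin condition $\partial_n\Theta+\Theta=0$. The number $2d$ is not an eigenvalue. Indeed, (3.2) with $\tau=0$ would force both Cauchy data of an eigenfunction to vanish.

Write the eigenvalues as $\kappa_j(\kappa_j+d-2)$ with $\kappa_j\ge0$. Choose $\beta\le\alpha/4$ such that no $\kappa_j$ lies in $[2,2+\beta]$. In the strip $2\le\operatorname{Re}\kappa\le2+\beta$,
$$|(\kappa_j-\kappa)(\kappa_j+\kappa+d-2)|\ge c\big(1+\kappa_j^2+|\operatorname{Im}\kappa|^2\big).$$
We solve the weak Robin problem by eigenfunction expansion and Fourier transformation in $t$, as in [Kondrat'ev, 1967]. Since the strip contains no pole, both weights give the same solution $v_1$. It satisfies
$$\Delta v_1=F_0+\operatorname{div}F_1,\qquad\|v_1\|_2+\|v_1\|_{2+\beta}\le C\Lambda.$$

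The function $v_0=v-v_1$ is harmonic. Lemma 3.1 and Plancherel's theorem give $\|V_0(\cdot+1)-V_0\|_{H^1}^2\le CQ_2(v_0)$. Hence
$$\|V(\cdot+1)-V\|_{H^1}^2\le C\big(Q_2(v_0)+\Lambda^2\big).$$
Since $V=0$ for $t>0$, telescoping bounds the $H^1$ norm of $V$ on $-j<t<1-j$ by $j\|V(\cdot+1)-V\|_{H^1}$. Summing the squares with weights $e^{-2\beta j}$ yields
$$\|v\|_{2-\beta}^2\le C\big(Q_2(v_0)+\Lambda^2\big).$$
Finally,
$$Q_2(v_0)\le Q_2(v)+C\|v\|_{2-\beta}\|v_1\|_{2+\beta}+C\|v_1\|_2^2,$$
and Young's inequality completes the proof. ∎

### 3.2 Cusps and tubes

To each type we attach an exponent $\gamma$, sets $S_\varepsilon$, and a space $\mathcal P$ of harmonic polynomials.

- **Type I**, oriented by a unit vector $e$. We take $\gamma=2$ and
$$S_\varepsilon=\{|x\cdot e|\le\varepsilon|x-(x\cdot e)e|^{1+\alpha}\}.$$
The space $\mathcal P$ is spanned by the affine functions and the products $(x\cdot e)(x\cdot e')$ with $e'\perp e$. Thus $\dim\mathcal P=2d$.
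- **Type II**, oriented by a two-dimensional subspace $E$ with orthogonal projection $\Pi_E$. We take $\gamma=3/2$ and
$$S_\varepsilon=\{|\Pi_Ex|\le\varepsilon|x|\}.$$
The space $\mathcal P$ consists of the affine functions. Thus $\dim\mathcal P=d+1$.

For $a\in\mathcal P$, let $|a|$ be its norm in $L^2(B_1)$.

**Lemma 3.3.** There are $\varepsilon_1,c,C>0$, depending only on $d$, such that for either type
$$Q_\gamma(v)\ge c\|v\|_{\gamma-\beta}^2-C\int_{B_1\setminus S_{\varepsilon_1}}|x|^{-d-2\beta}|\Delta v|^2\,dx$$
whenever $v\in C_c^{1,1}(B_1)$ and $\|v\|_\gamma<\infty$.

*Proof.* *Type I.* Let $e=e_d$. The shear $\Psi(x)=x+\varepsilon|x'|^{1+\alpha}e_d$ maps the upper half-space onto the region above $S_\varepsilon$. It preserves volume and satisfies $|D\Psi-I|\le2\varepsilon|x|^\alpha$. Thus $\tilde v=v\circ\Psi$ solves
$$\Delta\tilde v=(\Delta v)\circ\Psi+\operatorname{div}F_1,\qquad|F_1|\le C\varepsilon|x|^\alpha|\nabla\tilde v|.$$
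Apply Lemma 3.2. As $2\beta\le\alpha$, the contribution of $F_1$ to $\Lambda^2$ is at most $C\varepsilon^2\|v\|_{2-\beta}^2$. The change of variables alters $Q_2$ by at most $C\varepsilon\|v\|_{2-\beta}^2$. The region below $S_\varepsilon$ is treated in the same way.

The one-dimensional Sobolev inequality on the segments $|x_d|\le|x'|$ gives
$$\int_{S_\varepsilon}|x|^{-d-4}v^2\,dx\le C\varepsilon\|v\|_{2-\beta}^2.$$
Hence the part of $Q_2(v)$ over $S_\varepsilon$ dominates the corresponding part of $\|v\|_{2-\beta}^2$, up to an error of the same form. Add the three estimates and choose $\varepsilon$ small.

*Type II.* Write $|x|^{1/2}\Delta v=LV$ on the cylinder. On spherical harmonics of degree $j$, the symbol of $L$ is $(\kappa-j)(\kappa+j+d-2)$ with $\operatorname{Re}\kappa=3/2$. Therefore $L^*\zeta=V$ has a solution with $\|\zeta\|_{H^2}\le C\|V\|_{L^2}$.

Let $\vartheta$ be the logarithmic cutoff that equals one for $|\Pi_E\theta|\le\varepsilon$ and zero for $|\Pi_E\theta|\ge\sqrt\varepsilon$. For $d=2$, it vanishes identically. On the two-dimensional transverse discs, $\int|\nabla\vartheta|^2\le C/|\log\varepsilon|$. The embeddings $H^2\subset L^\infty$ and $H^1\subset L^4$ on these discs give
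$$\|\vartheta\zeta\|_{H^1}\le C|\log\varepsilon|^{-1/2}\|\zeta\|_{H^2}.$$
From $\|V\|_{L^2}^2=\langle LV,\vartheta\zeta\rangle+\langle LV,(1-\vartheta)\zeta\rangle$, we obtain
$$\|V\|_{L^2}^2\le\frac{C}{|\log\varepsilon|}\|V\|_{H^1}^2+C\int_{B_1\setminus S_\varepsilon}|x|^{1-d}|\Delta v|^2\,dx.$$
Since $Q_{3/2}(v)\ge\|V\|_{H^1}^2-C\|V\|_{L^2}^2$, the claim follows for small $\varepsilon$. ∎

We now set $w=\chi^2|x|^{2-d-2\gamma}$.

**Theorem 3.4.** There are $\varepsilon_0>0$ and $C_0\ge1$, depending only on $d$, with the following property for either type. Let $Y\in C^{1,1}(\overline B_1)$ satisfy
$$|Y|+|x||\nabla Y|=O(|x|^{\gamma+\alpha}),\qquad\Delta Y=F-\omega,$$
where $|F|\le\eta|x|^{1/2}$ and $\omega=0$ a.e. outside $S_{\varepsilon_0}$. Then, for every $a\in\mathcal P$,
$$\int wY\omega\,dx\ge|a|^2-C_0\big(\|Y-a\|_{H^1(B_1)}^2+\eta^2\big).$$

*Proof.* Let $\varepsilon_0\le\varepsilon_1$ and $v=\chi Y$. The Cauchy–Schwarz inequality gives $|\int wYF|\le C\eta\|v\|_{\gamma-\beta}$. Thus (3.1) and Lemma 3.3 imply

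$$\int wY\omega\ge c\|v\|_{\gamma-\beta}^2-C\big(|a|^2+\|Y-a\|_{H^1}^2+\eta^2\big),\tag{3.3}$$

with constants independent of $\varepsilon_0$. It suffices to prove that, for each $\delta>0$ and all sufficiently small $\varepsilon_0$,

$$|a|\le\delta\|v\|_{\gamma-\beta}+C_\delta\big(\|Y-a\|_{L^2}+\eta\big).\tag{3.4}$$

Homogeneous harmonic polynomials of different degrees are orthogonal on $B_t$. For $t\le1/2$, the affine part of $a$ therefore has norm at most
$$Ct^{-1-d/2}\|a\|_{L^2(B_t)}\le Ct^{\gamma-\beta-1}\|v\|_{\gamma-\beta}+Ct^{-1-d/2}\|Y-a\|_{L^2}.$$
Since $\gamma-\beta>1$, a small $t$ gives (3.4) for this part.

It remains to estimate the coefficient of $x_ix_d$, $i<d$, in type I with $e=e_d$. Let
$$\zeta=\chi(2x)\,|x|^{-d-2}x_ix_d.$$
Off the origin, $\Delta\zeta$ is smooth and supported in an annulus. By Green's formula, $\int a\Delta\zeta$ is a fixed nonzero multiple of the desired coefficient.

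Define $\tilde\zeta$ by replacing the last factor $x_d$ by its truncation at $\pm\varepsilon_0|x'|^{1+\alpha}$. Then $\tilde\zeta=\zeta$ on $S_{\varepsilon_0}$, and
$$|\nabla\tilde\zeta|\le C|x|^{-d-1}\big(\mathbb 1_{S_{\varepsilon_0}}+\varepsilon_0|x|^\alpha\big).$$
Since $2\beta<\alpha$, it follows that $|\int\nabla\tilde\zeta\cdot\nabla Y|\le C\sqrt{\varepsilon_0}\|v\|_{2-\beta}$. The decay of $Y$ permits integration by parts without a contribution from the origin:
$$\int(\zeta-\tilde\zeta)F=\int(\zeta-\tilde\zeta)\Delta Y=\int Y\Delta\zeta+\int\nabla\tilde\zeta\cdot\nabla Y.$$
The left side is bounded in modulus by $C\eta$. This proves (3.4). ∎

## 4 Comparison of two solutions

### 4.1 Transversality at several singular points

Fix a finite set $\mathcal E$ of planes whose projections form an $\varepsilon_0/2$-net of all orthogonal projections of rank two. A singular point $z$ is *$\ell$-flat* if
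$$\mathcal A\cap B_\ell(z)\subset z+\ell S_{\varepsilon_0}.$$
The orientation is the vector $e$ of the blow-up in type I, and a member of $\mathcal E$ in type II. By Lemma 2.2 and (R2), every singular point is $\ell$-flat for some $\ell$. It is then flat for all smaller $\ell$.

A *frame* of size $\ell\le1$ in an open set $O\subset\Omega$ consists of points $z_1,\dots,z_N$ with disjoint balls $B_{3\ell}(z_k)\subset O$. Each point carries a type and an orientation, with planes taken from $\mathcal E$. We put $n=\sum_k\dim\mathcal P_k$ and identify $\prod_k\mathcal P_k$ isometrically with $\mathbb R^n$.

Let $M\ge1$. A solution $y\in H^1(O)$ with bounded right-hand side $g$ *matches* the frame with tolerance $r$ and bound $M$ if the following hold for each $k$.

- On $B_{2\ell}(z_k)$, we have $\|y\|_{C^{1,1}}\le M$, $\|g\|_{C^2}\le M$ and $g\ge1/M$.
- There is an $\ell$-flat singular point $x_k$ of the prescribed type with $|x_k-z_k|\le r$. Its orientation is within $r$ of the prescribed vector in type I, and equals the prescribed plane in type II.

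An *$r$-frame* is a frame whose points and vectors belong to fixed minimal $r$-nets of $\Omega$ and of the unit sphere. A point of type I has $2d-1$ continuous parameters, and a point of type II has $d$. In both cases this is one less than $\dim\mathcal P$. For prescribed types, therefore,

$$\#\{r\text{-frames}\}\le C_N\,r^{N-n}.\tag{4.1}$$

We write $[\Delta,\psi]v=2\nabla\psi\cdot\nabla v+v\Delta\psi$.

**Theorem 4.1.** There are an integer $q_0=q_0(d,s)\ge1$ and constants $c,C>0$, depending on $d,s,M,\Omega$, with the following property. For each frame there is an injective linear map
$$\mathbb R^n\ni a\mapsto\varphi_a\in C_c^\infty\Big(\bigcup_kB_\ell(z_k)\Big),\qquad\|\varphi_a\|_{H^s}\le|a|.$$
Suppose that $(y,g)$ and $(\tilde y,\tilde g)$ match the frame with tolerance $r\le c\ell$ and bound $M$. Let $\psi:\mathbb R^d\to[0,1]$ be smooth and equal to one on all $B_{3\ell}(z_k)$. If
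$$\psi(y-\tilde y)\in H_0^1(O),\qquad\|[\Delta,\psi](y-\tilde y)\|_{L^2(O)}\le r,\qquad\|g-\tilde g-\varphi_a\|_{C^1(O)}\le r,$$
then $|a|\le C\ell^{-q_0}r$.

*Proof.* We write $A\lesssim B$ for $A\le C\ell^{-q}B$, with $C$ as in the statement and $q=q(d,s)$.

*Step 1: the perturbations.* Regard the weight $w_k$ and the polynomials $a_k\in\mathcal P_k$ as functions of $(x-z_k)/\ell$. Choose $C_P\ge1$ with $\|v\|_{H^1}^2\le C_P\|\nabla v\|_{L^2}^2$ on $H_0^1(\Omega)$. Set
$$T=2C_0C_P\ell^{-2},\qquad b_k=\frac{w_k}{T+w_k},\qquad h_a=\sum_kb_ka_k.$$
In the scaled variable, $b_k=\chi^2/(\chi^2+T|x|^{d-2+2\gamma_k})$, and the exponent is at least three. Hence $\|b_k\|_{C^{2,1}}\lesssim1$, the function $1-b_k$ vanishes to third order at $z_k$, and $\Delta h_a(z_k)=0$.

Let $\|\cdot\|_*$ be the supremum norm on $O$ plus the largest $C^{1/2}$ seminorm on the balls $B_\ell(z_k)$. Without using the hypothesis on $\varphi_a$, we first show that every $a\in\mathbb R^n$ satisfies

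$$|a|\lesssim\eta:=r+\|g-\tilde g-\Delta h_a\|_*.\tag{4.2}$$

*Step 2: alignment.* Choose a rigid motion $R_k$ that takes $z_k$ and its orientation to $x_k$ and its orientation, with linear part within $Cr$ of the identity. In type II, take a translation. For $r\le c\ell$, the map
$$\Phi(x)=x+\sum_k\chi\Big(\frac{x-z_k}{2\ell}\Big)(R_kx-x)$$
is a diffeomorphism. It equals $R_k$ on $B_\ell(z_k)$, and $\|\Phi-\mathrm{id}\|_{C^2}\le Cr\ell^{-2}$. Define $\tilde\Phi$ in the same way for $\tilde y$.

Put $c_k=g(x_k)/\tilde g(\tilde x_k)$. Since $\Delta h_a(z_k)=0$, we have $|c_k-1|\le C\eta$. Define
$$\hat c=1+\sum_k(c_k-1)\,\chi\Big(\frac{x-z_k}{2\ell}\Big)>0,$$
$$Z=\psi\,(y\circ\Phi-\hat c\,\tilde y\circ\tilde\Phi),\qquad\omega=\psi\,(\mu\circ\Phi-\hat c\,\tilde\mu\circ\tilde\Phi).$$
Then $Z\in H_0^1(O)$, and complementarity gives

$$Z\omega\le0\quad\text{a.e.}\tag{4.3}$$

In $B_\ell(z_k)$, the function $\omega$ vanishes outside $z_k+\ell S_{\varepsilon_0}$. Moreover,
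$$|Z|+|x-z_k||\nabla Z|=O(|x-z_k|^{\gamma_k+\alpha}).$$
In type II, this follows from (R1). In type I, the quadratic parts cancel and Lemma 2.2 applies.

Define $F$ by $\Delta Z=\Delta h_a+F-\omega$. On $B_\ell(z_k)$,
$$F=g\circ R_k-c_k\,\tilde g\circ\tilde R_k-\Delta h_a.$$
This function vanishes at $z_k$. By the $C^2$ bounds, its $C^{1/2}$ seminorm is at most $C\eta$. Elsewhere we use the $C^{1,1}$ bounds on $B_{2\ell}(z_k)$ and the commutator hypothesis. Altogether,
$$|F|\le C\eta|x-z_k|^{1/2}\ \text{ on }B_\ell(z_k),\qquad\|F\|_{L^2(O)}\lesssim\eta.$$

*Step 3: use of the sign.* Let $W=Z-h_a\in H_0^1(O)$. On $B_\ell(z_k)$, put
$$Y_k=W+a_k=Z+(1-b_k)a_k.$$
Both $W$ and $Y_k$ have Laplacian $F-\omega$. The choice of $b_k$ gives the identity
$$\Big(T+\sum_kw_k\Big)Z=TW+\sum_kw_kY_k.$$
Multiply by $\omega$, integrate, and use (4.3):
$$0\ge T\int W\omega+\sum_k\int w_kY_k\omega.$$
For the first integral,
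$$\int W\omega=\|\nabla W\|_{L^2}^2+\int WF\ge\tfrac12\|\nabla W\|_{L^2}^2-\tfrac12C_P\|F\|_{L^2}^2.$$
For the others, Theorem 3.4 gives after scaling
$$\int w_kY_k\omega\ge\ell^{d-2}|a_k|^2-C_0\ell^{-2}\|W\|_{H^1(B_\ell(z_k))}^2-C\eta^2.$$
By the choice of $T$, the terms containing $W$ have a nonnegative sum. Since $N\le C\ell^{-d}$, this proves (4.2).

*Step 4: smoothing.* Mollify $b_k$ at scale $\delta<\ell/4$, and put $h_a^\delta=\sum_kb_k^\delta a_k$. Then $\|\Delta h_a-\Delta h_a^\delta\|_*\lesssim\delta^{1/2}|a|$. If $\delta$ is a small multiple of a suitable power of $\ell$, this error can be absorbed in (4.2). Thus (4.2) also holds with $h_a^\delta$.

For this $\delta$, we have $\|\Delta h_a^\delta\|_{H^s}\le\Lambda|a|$ with $\Lambda\lesssim1$. Set $\varphi_a=\Lambda^{-1}\Delta h_a^\delta$. This map is injective because $h_a^\delta$ has compact support and vanishes only for $a=0$. Applying (4.2) to $a/\Lambda$ completes the proof. ∎

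### 4.2 The influence of distant data

Arbitrary boundary values form an infinite-dimensional family. At any fixed polynomial accuracy, however, they produce only polynomially many different solutions on a small annulus.

**Lemma 4.2.** For $K\in\mathbb N$, there is an integer $q_1=q_1(d,K)$ such that the following holds for all sufficiently small $\rho=2^{-j_0}$. Consider a family of solutions on $\{\rho^3<|x|<\rho\}$, bounded by $M\ge1$, whose right-hand sides differ pairwise by at most $2\rho^{K+1}$. It can be split into at most $\rho^{-q_1}$ classes such that, within each class,
$$\|[\Delta,\psi](y-\tilde y)\|_{L^2}\le C(d,K)\,M\rho^{K-4},\qquad\psi=\chi(\cdot/\rho^2).$$

*Proof.* Put $\delta=2\rho^{K+1}$. By complementarity and Kato's inequality, every difference $Z$ of two members satisfies

$$Z\Delta Z\ge-\delta|Z|,\qquad\Delta|Z|\ge-\delta.\tag{4.4}$$

Let $A_j=\{2^{-j}\rho^2<|x|<2^j\rho^2\}$ and $D_j=M2^{-K(j_0-j)}$. The family has diameter at most $D_{j_0}$ in $L^\infty(A_{j_0})$, and $\delta\le2\rho D_j$.

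Suppose that a class has diameter at most $D_j$ in $L^\infty(A_j)$, where $j\ge3$. Fix one member $y_*$. Consider the two shells $\{\frac34t<|x|<\frac54t\}$, where $t$ is the inner or outer radius of $A_{j-1}$. After rescaling to unit size, Caccioppoli's inequality bounds all differences $y-y_*$ in $H^1$ of these shells by $CD_j$.

Let $\vartheta>0$. By Rellich's theorem, the class splits into at most $C(d,\vartheta)$ subclasses of $L^2$ diameter at most $\vartheta D_j$ on both rescaled shells. By (4.4), the mean value inequality and the maximum principle, each subclass has diameter at most $C(\vartheta+\rho)D_j$ in $L^\infty(A_{j-1})$. For small $\vartheta$ and $\rho$, this is at most $D_{j-1}$.

After $j_0-2$ steps there are at most $C(d,\vartheta)^{j_0}\le\rho^{-q_1}$ classes. Each has diameter at most $4^KM\rho^K$ in $L^\infty(A_2)$. A final application of Caccioppoli's inequality bounds the commutator. ∎

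## 5 Singular points and stationarity systems for (1.1)

In Sections 5.1 and 5.2, $f=f_0+\xi$, where $f_0\in C^2(\mathbb T)$ is arbitrary and $\xi$ is the field from Section 2. Recall that, by definition, $\Sigma(y)\subset\{f+u<0\}$.

### 5.1 Finite-dimensional controls

**Theorem 5.1.** Let $d\ge2$, fix $y_b$, and let $U\subset C^2(\mathbb T)$ be a subspace of finite dimension $m\ge0$. Almost surely, the state $y(u)$ of (1.1) satisfies
$$\#\Sigma(y(u))\le m\qquad\text{for every }u\in U.$$

*Proof.* Put $N=m+1$, and fix $M,\ell^{-1}\in\mathbb N$. Consider the event that, for some $u\in U$ with $\|u\|_{C^2}\le M$, the state has $N$ singular points $x_k$ with the following properties. They are $\ell$-flat, the balls $B_{4\ell}(x_k)\subset\Omega$ are disjoint, and the bounds in the definition of matching hold on these balls. The exceptional event is contained in the countable union of these events.

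Let $r$ be small. Cover the ball of radius $M$ in $U$ by $Cr^{-m}$ open $C^1$ balls of radius $r/2$. For a center $\hat u$ and an $r$-frame in $\Omega$, let $\mathcal G$ be the set of those $\zeta\in C^2(\mathbb T)$ for which some pair $(y,g)$ matches the frame with tolerance $r$ and bound $M$, and satisfies
$$y\in y_b+H_0^1(\Omega),\qquad\|g+f_0+\zeta+\hat u\|_{C^1(\Omega)}<r/2.$$
These sets are open and cover the event under consideration.

If $\zeta+\varphi_a$ and $\zeta+\varphi_{a'}$ both belong to $\mathcal G$, Theorem 4.1 with $\psi\equiv1$ gives $|a-a'|\le Cr$. By Lemma 2.1, $\mathbb P(\xi\in\mathcal G)\le Cr^n$. We sum over the centers, the types, and the frames counted in (4.1). The outer probability of the event is at most
$$Cr^{-m}\,r^{N-n}\,r^n=Cr.$$
Now let $r\to0$. ∎

**Remark 5.2.** The bound $m$ is sharp. Let $\Omega$ be a ball and $y_b=1$. Choose a smooth $y_0\ge0$ that equals one near $\partial\Omega$ and has exactly $m$ zeros $z_i$, with $y_0=|x-z_i|^2$ near each. Take cutoffs $\vartheta_i\in C_c^\infty(\Omega)$ with disjoint supports, equal to one near $z_i$. Let $U$ be spanned by the functions $-\Delta\vartheta_i$.

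For every $f$ close to $-\Delta y_0$ in $C^2$, the solution $y_f$ of the linear Dirichlet problem has a nondegenerate local minimum near $z_i$, with a small value $-t_i$. Then $y_f+\sum_it_i\vartheta_i$ is a state with exactly $m$ singular points.

### 5.2 Arbitrary boundary values and smooth controls

**Theorem 5.3.** Let $d\ge2$. There are $K_0,q\in\mathbb N$, depending only on $d$ and $s$, such that the following holds almost surely. For every open $D\subset\Omega$, every $u\in C^{K_0}(D)$ and every solution $y$ in $D$ with right-hand side $-(f+u)$,
$$\dim_{\mathcal H}\Sigma(y)=0.$$
More precisely, $\Sigma(y)$ has zero Hausdorff measure for the gauge $t\mapsto|\log t|^{-q}$.

*Proof.* With $q_0$ from Theorem 4.1, put
$$A=14dq_0+1,\qquad K=A+5,\qquad K_0=K+3.$$
For $M\in\mathbb N$, let $\Sigma_M(y)$ consist of the $1/M$-flat singular points $z$ such that $B_{1/M}(z)\subset D$ and, on this ball,
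$$\|y\|_{C^{1,1}},\ \|g\|_{C^2},\ \|u\|_{C^{K_0}}\le M,\qquad g\ge1/M.$$
These sets exhaust $\Sigma(y)$.

Fix $M$. For small dyadic $\rho$, set $\ell=\rho^7$ and $r=\rho^A$. Let $\mathcal F_\rho$ be the event that, for some $(D,u,y)$, a ball of radius $\rho^3/4$ contains $N$ points of $\Sigma_M(y)$ at mutual distance at least $\rho^6/4$. We will choose $N=N(d,s)$ such that $\mathcal F_\rho$ has outer probability $O(\rho)$.

On this event, the points lie in $B_{\rho^3/2}(x_0)$ for some $x_0$ in a fixed net of cardinality $C\rho^{-3d}$. Put $O=B_\rho(x_0)\subset D$. Rounding the coefficients of the Taylor polynomial of $u$ of degree $K+2$ gives a polynomial $\hat u$ with
$$\|u-\hat u\|_{C^1(O)}<\rho^{K+1}.$$
At most $C\rho^{-q_2}$ pairs $(x_0,\hat u)$ are needed, where the integer $q_2$ depends only on $d$ and $K$. The solution matches an $r$-frame of size $\ell$ in $B_{\rho^3}(x_0)$.

Fix $x_0$, $\hat u$ and this frame, regarded as a frame in $O$. Let $\mathcal G$ be the open set of those $\zeta\in C^2(\mathbb T)$ for which a matching pair $(y,g)$ in $O$ satisfies
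$$y\le M,\qquad\|g+f_0+\zeta+\hat u\|_{C^1(O)}<\rho^{K+1}.$$
For each $a$ in a slice $\{a\mid\zeta+\varphi_a\in\mathcal G\}$, choose such a pair $(y_a,g_a)$.

The functions $\varphi_a$ vanish outside $B_{\rho^3}(x_0)$. Lemma 4.2, centered at $x_0$, therefore splits the slice into at most $\rho^{-q_1}$ classes. Within a class, for small $\rho$,
$$\|[\Delta,\psi](y_a-y_{a'})\|_{L^2}\le CM\rho^{A+1}\le r,\qquad\|g_a-g_{a'}-\varphi_{a'-a}\|_{C^1(O)}\le r.$$
By Theorem 4.1, each class has diameter at most $C\ell^{-q_0}r$.

Apply Lemma 2.1 and sum over all choices, using (4.1) and $n\le2dN$. The outer probability of $\mathcal F_\rho$ is at most
$$C\rho^{-q_1-q_2}\big(\ell^{-2dq_0}r\big)^N=C\rho^{N-q_1-q_2}.$$
We take $N=q_1+q_2+1$, which is independent of $M$.

By the Borel–Cantelli lemma, almost surely and for every $M$, only finitely many $\mathcal F_\rho$ occur. For all small dyadic $\rho$, the part of $\Sigma_M(y)$ in any ball of radius $\rho^3/4$ is then covered by $N$ balls of radius $(\rho^2)^3/4$. Iterating $\rho\mapsto\rho^2$, we cover $\Sigma_M(y)$ by $CN^j$ balls of radius at most $2^{-2^j}$. Any $q$ with $2^q>N$ proves the claim. ∎

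### 5.3 Residual sets of loads

**Theorem 5.4.** Let $d\ge2$ and $2\le k\le\infty$, and fix $y_b$ and $U$ as in Theorem 5.1. For a residual set of $f\in C^k(\mathbb T)$, the following hold.

(a) Every state $y(u)$ with $u\in U$ has at most $m$ singular points.

(b) Every solution on an open subset of $\Omega$ with right-hand side $-(f+u)$ satisfies $\dim_{\mathcal H}\Sigma(y)=0$. Here $u$ is any $C^\infty$ function if $k<\infty$, and any real-analytic function if $k=\infty$.

*Proof.* We cover the exceptional loads by countably many closed subsets of $C^2(\mathbb T)$.

For (a), fix $M\in\mathbb N$. Consider the loads for which some $u\in U$ with $\|u\|_{C^2}\le M$ produces $m+1$ singular points with two properties: their distances from each other and from $\partial\Omega$ are at least $1/M$, and $f+u\le-1/M$ at each of them. This set is closed by continuous dependence, (R1) and (R3).

For (b), fix $i,M\in\mathbb N$ and a rational ball $B$ with $2\overline B\subset\Omega$. We define a set $\mathcal U$ of controls on $2\overline B$. If $k<\infty$, take $s=k+d+1$ and let $\mathcal U$ be the closed ball of radius $M$ in $C^{K_0,1}$. If $k=\infty$, let $\mathcal U$ be given by the bounds $|D^ju|\le M^{j+1}j!$ for all $j$. In both cases, $\mathcal U$ is compact in $C^2$.

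Consider the loads admitting $u\in\mathcal U$ and a solution $y$ in $2B$ with
$$y\le M,\qquad f+u\le-1/M,\qquad\mathcal H^{1/i}_\infty\big(\Sigma(y)\cap\overline B\big)\ge1/M.$$
Along a convergent sequence of such loads, a subsequence of the controls and solutions converges. By (R3), every open cover of $\Sigma(y)\cap\overline B$ for the limit solution eventually covers the corresponding sets of the subsequence. Hence this set of loads is closed. Every load violating (b) lies in one of these sets.

A centered Gaussian measure gives positive mass to each ball around zero. Since $f_0$ is arbitrary, Theorems 5.1 and 5.3 show that the complement of each closed set is dense in $C^k$ when $k<\infty$. When $k=\infty$, it is dense in $C^j$ for every finite $j\ge2$ and open in $C^2$. By mollification, it is then dense in $C^\infty$. ∎

The restriction on $u$ for $k=\infty$ cannot be dropped. The smooth control $u=-f-1$ admits the solution $x_d^2/2$.

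### 5.4 Comparison of stationarity systems

Let $\bar u\in U_{\rm ad}$ have state $\bar y$, multiplier $\bar\lambda$ and contact set $\mathcal A$. Following [Harder, Wachsmuth, 2017], the biactive set is $\mathcal B=\mathcal A\setminus\operatorname{f-supp}(\bar\lambda)$, where $\operatorname{f-supp}$ denotes the fine support. We put
$$\mathcal V=\{v\in H_0^1(\Omega)\mid v=0\text{ q.e. on }\mathcal A\}.$$

**Theorem 5.5.** Let $f$ satisfy the conclusions of Theorems 5.1 and 5.3, or those of Theorem 5.4. Suppose that $\mathcal A$ lies in an open set $D\subset\Omega$ on which $f+\bar u<0$. Assume one of the following.

(i) $\bar u\in U$.

(ii) $d\ge3$, and $\bar u|_D$ has the regularity required in Theorem 5.3 or Theorem 5.4(b), respectively.

Then $\operatorname{cap}(\Sigma(\bar y|_D))=\operatorname{cap}(\mathcal B)=0$, and

$$\mathcal V=\{v\in H_0^1(\Omega)\mid v=0\text{ a.e. on }\mathcal A\}.\tag{5.1}$$

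If $\bar u$ is a local minimizer of (1.1), it is strongly stationary: there are $p\in\mathcal V$ and $\nu\in\mathcal V^\perp\subset H^{-1}(\Omega)$ with
$$J_y(\bar y,\bar u)+\nu-\Delta p=0\ \text{ in }H^{-1}(\Omega),\qquad p-J_u(\bar y,\bar u)\in\mathcal N_{U_{\rm ad}}(\bar u).$$
For $y_b=0$, all stationarity cones in [Harder, Wachsmuth, 2017, Section 5], including the almost-everywhere cone, equal $\mathcal V^\perp\times\mathcal V$.

*Proof.* Finite sets have capacity zero for $d\ge2$, and sets of dimension zero have capacity zero for $d\ge3$. By (R2), $\mathcal A$ therefore has positive density at quasi-every one of its points. Quasi-every point is a Lebesgue point of a given $v\in H_0^1(\Omega)$, see [Ziemer, 1989, Section 3.3]. This proves (5.1).

We have $\bar\lambda=(f+\bar u)\mathbb 1_{\mathcal A}$. Thus $v\in\mathcal V$ if and only if $v=0$ holds $\bar\lambda$-a.e. By [Harder, Wachsmuth, 2017, Lemma 3.8], the fine support of $\bar\lambda$ is $\mathcal A$. Hence $\operatorname{cap}(\mathcal B)=0$.

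The state is consequently Gâteaux differentiable at $\bar u$. Its derivative in direction $h$ is the element $z\in\mathcal V$ with $\int\nabla z\cdot\nabla v=\int hv$ for all $v\in\mathcal V$; see [Mignot, 1976] and [Rauls, Wachsmuth, 2018, Lemma 2.6]. Define $p\in\mathcal V$ by $\int\nabla p\cdot\nabla v=-\langle J_y,v\rangle$ on $\mathcal V$, and put $\nu=\Delta p-J_y$. The reduced derivative is $J_u-p$, so convexity of $U_{\rm ad}$ gives the system.

The equality of the cones follows from [Harder, Wachsmuth, 2017, Theorem 5.7] and, for the almost-everywhere cone, from (5.1). ∎

No constraint qualification on $U_{\rm ad}$ is used here. For general data, strong stationarity can fail under control constraints, see [Wachsmuth, 2014].

## 6 Conclusion

For a generic load and in the region of negative total force, $m$ control parameters create at most $m$ singular points. Arbitrary boundary values and sufficiently smooth controls create only a set of dimension zero. These bounds hold for every state, so they apply to optimal states whatever the objective. Three questions remain open.

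- Is the singular set in Theorem 5.3 countable, at least for $u=0$?
- Does it have capacity zero when $d=2$? Our gauge does not give this, which is the reason for the restriction in Theorem 5.5(ii).
- What is the generic size of the set of free boundary points at which $f+u=0$?
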